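# Limits of robust stabilization by analytic and smooth periodic feedback for underactuated surface ships with small quadratic side forces

Claude

*Autonomous unpublished manuscript*

**Abstract:** An underactuated surface ship with known non-diagonal inertia and damping matrices can be globally stabilized by analytic time-periodic feedback. We study how far this result can be made robust. Add to the model a workless quadratic term with sway component $p(u^2+r^2)$, where $u,r$ are the surge and yaw velocities and $p$ is an unknown constant. Then an analytic periodic controller, static or dynamic, makes the closed-loop origin asymptotically stable for at most countably many $p$. A $C^\infty$ periodic controller can handle a compact interval of values of $p$, but it can guarantee a nonincreasing decay bound $g(t)$ if and only if $t^\alpha g(t)\to\infty$ for every $\alpha>0$. For static $C^k$ periodic controllers the best decay exponent has order $1/k$. The same conclusions hold when $p\neq0$ is known and the matrices are uncertain. The lower bounds follow from the parity of the fixed point index of the period map. The matching controller is global and bounded, and it measures only position and heading.

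## 1. Introduction

A ship driven by a surge force and a yaw moment violates Brockett's condition [1], so continuous time-invariant feedback cannot asymptotically stabilize its position and heading. Time-varying feedback can. For diagonal inertia and damping matrices, local exponential stabilizers were given in [2] and smooth global ones in [3-4]. Ma [5] treated non-diagonal matrices with a smooth periodic law, which is analytic when its design function is. That work assumes known matrices and no higher-order hydrodynamic terms, and it names robust design as the next problem. Later results include smooth stabilizers containing no model parameters [6], robust tracking controllers [7], and time-invariant parking laws that are stable in polar coordinates [8].

For nonholonomic systems, robustness is known to conflict with *exponential* convergence. Homogeneous non-Lipschitz stabilizers can be destabilized by arbitrarily small model errors [9], and robust alternatives are studied in [10-11]. We know of no earlier result that limits the robustness of all analytic, or all smooth, periodic controllers for ships.

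This work proves such a limit for ships whose port-starboard symmetry is slightly broken by a quadratic side force. It applies to analytic families of ships that satisfy an explicit condition (Definition 1). One such family is the model of [5] with a single added coefficient. On any compact parameter set of positive measure in such a family, however small, we prove the following.

1. No analytic periodic controller of any order stabilizes all the ships, although each ship has its own polynomial periodic stabilizer.
2. The rates attainable by one $C^\infty$ periodic controller are exactly those slower than every power of $t$.
3. For static $C^k$ periodic controllers with $k\ge4$, the best exponent $\alpha$ in a rate $t^{-\alpha}$ lies between $1/(2k+1)$ and $24/k$.

Degree arguments are classical for time-invariant feedback [1], [12]. The generic constancy of the local degree modulo two is known in real algebraic geometry [13]. We apply this idea to the period map. It transfers an obstruction from a remote member of the family, which the controller is never asked to stabilize, to almost every other member.

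Section 2 formulates the problem. Section 3 proves the lower bounds, and Section 4 constructs the matching controllers. Section 5 gives examples, and Section 6 concludes.

**Notations:**

$|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line. For $a,b\in\mathbb R^2$ we write $a\times b=a_1b_2-a_2b_1$. **GUAS** means globally uniformly asymptotically stable.

A *rate* is a nonincreasing function $g:[0,\infty)\to(0,\infty)$. It is *sub-polynomial* if $t^\alpha g(t)\to\infty$ for every $\alpha>0$.

A subset of a connected open set $\mathcal P\subset\mathbb R^l$ is *thin* if it is covered by the zero sets of countably many real-analytic functions on $\mathcal P$, none identically zero. A thin set has measure zero, and it is countable if $l=1$.

If $0$ is an isolated zero of a continuous map $F$ of $\mathbb R^n$, then $\operatorname{ind}F$ is the degree of $F/|F|$ on a small sphere. We use three published results.

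- **(R1)** If $0$ is an asymptotically stable fixed point of a continuous map $\Phi$, then $\operatorname{ind}(I-\Phi)=1$ [14].
- **(R2)** If $G$ is a polynomial map of $\mathbb R^n$ with $G(0)=0$ and its local algebra $\mathbb R[[X]]/(G_1,\dots,G_n)$ has finite dimension, then $\operatorname{ind}G$ is the signature of a nondegenerate quadratic form on this algebra [15]. In particular, the index and the dimension have the same parity.
- **(R3)** If $0$ is an isolated zero of a real-analytic map $F$, then $|F(X)|\ge c|X|^\gamma$ near $0$ for some $\gamma>0$ (Łojasiewicz's inequality, see [16]).

## 2. Problem formulation

Let $\eta=(x,y,\psi)\in\mathbb R^3$ be the position and heading, and let $\nu=(u,v,r)$ be the surge, sway and yaw velocities. The model is [17]

$$
\begin{aligned}
&(\dot x,\dot y)^T=R(\psi)(u,v)^T,\qquad \dot\psi=r,\\
&M\dot\nu+D\nu+N(\nu)=B\tau,\qquad B\tau=(\tau_u,0,\tau_r)^T,
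\end{aligned}\tag{1}
$$

where $R(\psi)$ is the planar rotation and $\tau=(\tau_u,\tau_r)$ is the input. With $P=M\nu$, the nonlinear term is

$$
N(\nu)=(-P_2r,\;P_1r,\;P_2u-P_1v)^T+h(\nu).\tag{2}
$$

The first summand is the Coriolis term, and $h$ collects second-order hydrodynamic terms. A *ship* is a triple $S=(M,D,h)$ such that: A1) $M=M^T$ and $D+D^T$ are positive definite; A2) the components of $h$ are quadratic forms, and $\nu^Th(\nu)=0$.

A ship is *standard* if $h=0$ and the entries $(1,2),(1,3),(2,1),(3,1)$ of $M$ and $D$ vanish. This is the port-starboard symmetric model of [5]. Terms that break the symmetry, such as a sway force proportional to $u^2$, occur in Taylor-series manoeuvring models [18].

A *controller* of period $T$ has the form

$$
\tau=\tau(t,X),\qquad \dot\xi=\Gamma(t,X),\qquad X=(\eta,\nu,\xi)\in\mathbb R^n,\tag{3}
$$

where $\tau,\Gamma$ are defined near $X=0$, vanish there, and are $T$-periodic in $t$. It is *static* if $\xi$ is absent, so that $n=6$. It is $C^k$ if its $X$-derivatives up to order $k$ exist and are continuous in $(t,X)$. It is *analytic* if it extends continuously to all real $t$ and all $X$ in a fixed complex neighbourhood of $0$, holomorphically in $X$.

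The controller *stabilizes* $S$ if $X=0$ is locally asymptotically stable for (1)-(3). It does so *with rate* $g$ if, in addition, there are $\varrho,K>0$ such that $|X(0)|\le\varrho$ implies $|X(t)|\le Kg(t)$ for all $t\ge0$.

A *family* is a map $p\mapsto S_p$ on a connected open set $\mathcal P\subset\mathbb R^l$, with all coefficients real-analytic in $p$. The robust stabilization problem is: *given a compact set $\mathcal K\subset\mathcal P$ of positive measure, find one controller that stabilizes $S_p$ for every $p\in\mathcal K$.*

**Definition 1.** A ship is *$T$-one-sided* if there are $s\in\{-1,1\}$, $\lambda\in\mathbb R$ and $\theta>0$ such that the quadratic form

$$
Q(\nu)=sN_2(\nu)+\lambda P_2\,(D\nu)_2-\theta(u^2+v^2)-\frac{(d_{21}^2+d_{22}^2)T^2}{4\theta}\,r^2\tag{4}
$$

is positive definite. A family is *admissible* if it contains a $T$-one-sided ship for every $T>0$.

**Remark 1.** Small oscillations of period $T$ can move a $T$-one-sided ship to one side only. This ship need not belong to $\mathcal K$ or be physically realistic. Section 5 gives three admissible families.

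## 3. Lower bounds

In this section we fix a controller of period $T$ and study the fixed points of the period map. For a ship $S$, let $\Phi_S$ be the map $X(0)\mapsto X(T)$, defined near $0$, and put $F_S(X)=X-\Phi_S(X)$. These maps are $C^k$ or analytic when the controller is.

We use the linear coordinate

$$
Z=P_2+d_{21}x+d_{22}y+d_{23}\psi.\tag{5}
$$

For a standard ship, $Z/m_{22}$ is the linear part of the coordinate $z$ introduced in [5]. The sway equation gives, for every input,

$$
\dot Z=-N_2(\nu)+d_{21}(\dot x-u)+d_{22}(\dot y-v).\tag{6}
$$

**Lemma 1.** Let the controller be $C^1$ and let $S$ be $T$-one-sided.

(a) If $0$ is an isolated zero of $F_S$, then $\operatorname{ind}F_S=0$.

(b) If some ship $S'$ satisfies $|F_{S'}(X)|\ge c|X|^\gamma$ near $0$, then $|F_S(X)|\ge c'|X|^{2\gamma}$ near $0$ for some $c'>0$.

**Proof.** Consider the solution for $S$ from a small initial state $X$, and write $F=F_S(X)$. On $[0,T]$ we have $|X(t)|\le C|X|$. All integrals below are over $[0,T]$.

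Put $d=(d_{21},d_{22})^T$, $w=(x,y)^T$ and $\psi_0=\psi(0)$. Equation (6) can be written as

$$
\dot Z=-N_2+d^T\big(I-R(-\psi_0)\big)\dot w+d^T\big(R(\psi-\psi_0)-I\big)(u,v)^T.
$$

The integral of the second term is $O(|X||F|)$, because $|w(T)-w(0)|\le|F|$. Since $|\psi-\psi_0|\le\int|r|$, the integral of the third term has absolute value at most

$$
|d|\int|r|\int\sqrt{u^2+v^2}\;\le\;\int\Big(\theta(u^2+v^2)+\frac{|d|^2T^2}{4\theta}r^2\Big).
$$

Next, $\frac{d}{dt}(P_2^2/2)=-P_2(D\nu)_2-P_2N_2$, so

$$
\Big|\int P_2(D\nu)_2\Big|\le C|X||F|+C|X|\int|\nu|^2 .
$$

Regard $\ell=sZ$ as a nonzero linear functional on $\mathbb R^n$, so that $\ell(F)=s(Z(0)-Z(T))$. The estimates above and the positivity of $Q$ give, for small $X$,

$$
\ell(F)\ \ge\ c\int|\nu|^2-C|X||F|.\tag{7}
$$

(a) By (7), $\ell(F/|F|)\ge-C|X|$. On a small sphere, $F/|F|$ therefore omits the unit vector that minimizes $\ell$, so its degree is zero.

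(b) By (7), $\int|\nu|\le C|F|^{1/2}$. Let $M'$ be the inertia matrix of $S'$ and define

$$
\Lambda(\eta,\nu,\xi)=(\eta,\,M'^{-1}M\nu,\,\xi).
$$

The curve $\Lambda X(t)$ has the same momentum for $S'$ as $X(t)$ has for $S$, and $|\Lambda X(t)-X(t)|\le C|\nu(t)|$. Since the controller is locally Lipschitz, $\Lambda X(t)$ satisfies the closed-loop equations of $S'$ with an error $O(|\nu(t)|)$. Gronwall's inequality gives

$$
|\Phi_{S'}(\Lambda X)-\Lambda\Phi_S(X)|\le C\int|\nu|\le C|F|^{1/2}.
$$

Hence $c|\Lambda X|^\gamma\le|F_{S'}(\Lambda X)|\le C|F|^{1/2}$. As $\Lambda$ is invertible, (b) follows. □

The next lemma converts a decay rate into a lower bound on the displacement at every point. A small displacement at one point need not make the orbit of that point slow, so we find a slow orbit nearby by a shadowing argument.

**Lemma 2.** Let $\Phi$ be a $C^k$ map near $0\in\mathbb R^n$, with $\Phi(0)=0$ and $k\ge4$, and put $\alpha=4n/k$. Suppose that all iterates are defined on a ball $|X|\le\varrho$ and that

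$$
\sup_{|X|\le\varrho}|\Phi^m(X)|\le Km^{-\alpha}\tag{8}
$$

for infinitely many $m$. Then $|X-\Phi(X)|\ge c|X|^{k/2}$ near $0$.

**Proof.** Let $L\ge1$ bound the first and second derivatives of $\Phi$ near $0$, and put $F=I-\Phi$.

We first consider, for a real matrix with $\|A\|\le L$, the equations

$$
Y_{j+1}=AY_j+f_j,\qquad 0\le j<m.
$$

They have a solution that depends linearly on $f$ and satisfies

$$
\max_j|Y_j|\le C_0m^n\max_j|f_j|,\qquad C_0=(2L)^n.\tag{9}
$$

Indeed, a scalar equation $y_{j+1}=\lambda y_j+g_j$ has a solution with $|y_j|\le m\max|g_j|$. It is obtained forwards from $y_0=0$ if $|\lambda|\le1$, and backwards from $y_m=0$ otherwise. Make $A$ upper triangular by a unitary change of coordinates, and solve from the last component to the first. If $\Sigma_i$ is the sum of the maxima of components $i,\dots,n$, then

$$
\Sigma_i\le(1+Lm)\Sigma_{i+1}+m\max_j|f_j|,\qquad \Sigma_{n+1}=0.
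$$

This gives (9). Taking real parts in the original coordinates gives a real solution.

Now take a large $m$ satisfying (8), and any $X$ with $|X|=4Km^{-\alpha}$. With $A=\Phi'(X)$, write

$$
\Phi(X+Y)=X+AY-F(X)+E(Y),\qquad |E(Y)|\le L|Y|^2.
$$

Put $b=c_0m^{-n}$, where $c_0=\min\{2K,1/(2C_0L)\}$. Since $\alpha\le n$, we have $b\le|X|/2$.

Suppose that $|F(X)|\le b/(2C_0m^n)$. Send each sequence $(Y_j)$ to the solution (9) with forcing $f_j=-F(X)+E(Y_j)$. This continuous map preserves the ball $\max_j|Y_j|\le b$, because

$$
C_0m^n\big(|F(X)|+Lb^2\big)\le b.
$$

By Brouwer's theorem it has a fixed point, and then $X+Y_0,\dots,X+Y_m$ is an orbit of $\Phi$. This orbit starts in the ball of radius $\varrho$ and ends at distance at least $2Km^{-\alpha}$ from $0$, contradicting (8). Therefore

$$
|F(X)|\ge \frac{c_0}{2C_0}m^{-2n}=c|X|^{k/2}
$$

on a sequence of spheres shrinking to $0$.

Let $F^{[k]}$ be the Taylor polynomial of $F$ of degree $k$, so that $F-F^{[k]}=o(|X|^k)$. Consider the radii $a>0$ for which $|F^{[k]}(X)|^2\ge c^2a^k/4$ on the whole sphere $|X|=a$. They form a semialgebraic set, hence a finite union of points and intervals. This set accumulates at $0$, so it contains an interval $(0,a_0)$. The bound for $F$ follows. □

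**Lemma 3.** Let $G_p$, $p\in\mathcal P$, be polynomial maps of $\mathbb R^n$ with $G_p(0)=0$ and coefficients analytic in $p$. Suppose that the $i$th component is $X_i^{k+1}$ plus terms of degree at most $k$. Then $0$ is an isolated zero of each $G_p$. Moreover, there is an analytic function $\Delta\not\equiv0$ on $\mathcal P$ such that $\operatorname{ind}G_p$ has the same parity at all $p$ with $\Delta(p)\neq0$.

**Proof.** Let $I_p\subset\mathbb R[X]$ be the ideal generated by the components of $G_p$, and let $\mathfrak m=(X_1,\dots,X_n)$. By reduction of the total degree, $\mathbb R[X]/I_p$ is spanned by the monomials whose exponents are all at most $k$. Its dimension is at most $J=(k+1)^n$, so $G_p$ has finitely many zeros.

The numbers $\mu_j(p)=\dim\mathbb R[X]/(I_p+\mathfrak m^j)$ are nondecreasing in $j$ and lie between $0$ and $J$. Once two consecutive ones agree, all later ones agree. Hence $\mu_J(p)$ is the dimension of the local algebra, and (R2) gives

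$$
\operatorname{ind}G_p\equiv\mu_J(p)\pmod 2.
$$

In the space of polynomials of degree less than $J$, the number $\mu_J(p)$ is the codimension of the span of the truncated products $X^\beta G_{p,i}$, $|\beta|<J$. It is thus determined by the rank of a finite matrix with entries analytic in $p$. Take for $\Delta$ a minor of largest size that is not identically zero. □

We now combine the three lemmas.

**Theorem 1.** Consider a family that contains a $T$-one-sided ship, and a controller (3) of period $T$ with closed-loop dimension $n$.

(a) If the controller is analytic, the set of $p$ for which it stabilizes $S_p$ is thin.

(b) If it is $C^k$ with $k\ge4$, then for $p$ outside a thin set, every rate $g$ with which it stabilizes $S_p$ satisfies $t^{4n/k}g(t)\to\infty$.

(c) If it is $C^\infty$, then for $p$ outside a thin set, every rate with which it stabilizes $S_p$ is sub-polynomial.

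**Proof.** Let the controller be $C^k$ with $k\ge4$. Write $F_p=F_{S_p}$ and set

$$
G_p(X)=F_p^{[k]}(X)+(X_1^{k+1},\dots,X_n^{k+1}).
$$

The derivatives of the flow at $X=0$ solve successive linear variational equations. Their coefficients are continuous in $t$ and, locally in $p$, extend holomorphically in $p$ uniformly in $t$. The coefficients of $G_p$ are therefore analytic on all of $\mathcal P$. Let $\Delta_k$ be the function given by Lemma 3.

*Claim.* If the controller stabilizes $S_{p'}$ and $|F_{p'}(X)|\ge c|X|^{k/2}$ near $0$, then $\Delta_k(p')=0$.

Since $F_p-G_p=o(|X|^k)$, the linear homotopy shows that $\operatorname{ind}G_p=\operatorname{ind}F_p$ whenever $|F_p(X)|\ge c|X|^k$ near $0$. By (R1), $\operatorname{ind}G_{p'}=1$.

The $T$-one-sided parameters form a nonempty open set. As $\mathcal P$ is connected, this set contains a point $p$ with $\Delta_k(p)\ne0$. Lemma 1(b) gives $|F_p(X)|\ge c|X|^k$, and Lemma 1(a) then gives $\operatorname{ind}G_p=\operatorname{ind}F_p=0$. The two parities differ, so $\Delta_k(p')=0$. This proves the claim.

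(a) If $S_{p'}$ is stabilized, then $0$ is an isolated zero of the analytic map $F_{p'}$. By (R3), the hypothesis of the claim holds for some $k\ge4$. Thus $p'\in\bigcup_{k\ge4}\{\Delta_k=0\}$.

(b) Suppose that $S_{p'}$ is stabilized with rate $g$, and that $t_i^{4n/k}g(t_i)$ is bounded along a sequence $t_i\to\infty$. Put $m_i=\lceil t_i/T\rceil$. For large $i$, Gronwall's inequality gives $|X(m_iT)|\le C|X(t_i)|$, so (8) holds along $m_i$. Lemma 2 and the claim give $\Delta_k(p')=0$.

(c) Apply (b) for every $k\ge4$. □

**Remark 2.** Theorem 1 concerns exact asymptotic stability of the whole state $X$. It does not exclude convergence to a small neighbourhood of the origin. It also does not cover aperiodic or hybrid controllers, adaptive laws with a continuum of equilibria, or plants with non-smooth drag.

## 4. Matching controllers

In this section we show that Theorem 1(c) is sharp, and that Theorem 1(b) has the right order in $k$ for fixed $n$.

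For $L\ge1$, let $\mathcal S_L$ be the set of systems (1)-(2) with $M=M^T$ and

$$
L^{-1}I\le M\le LI,\quad \|D\|\le L,\quad \nu^TD\nu\ge L^{-1}|\nu|^2,\quad \nu^Th(\nu)\ge0,\quad |h(\nu)|\le L|\nu|^2.
$$

Here $h$ need only be locally Lipschitz. Every compact set of ships lies in some $\mathcal S_L$.

Let $f$ be odd, nondecreasing and 1-Lipschitz, with $0<f(y)\le1$ for $y>0$. Put $q=(x,\psi)$ and consider the static law

$$
\begin{aligned}
&a=\delta f(y),\qquad q_d=(a\cos\delta t,\ |a|\sin\delta t),\qquad e=q-q_d,\\
&\tau=-\sigma(e),\qquad \sigma(e)=\big(\delta\tanh(e_1/\delta),\ \tanh e_2\big).
\end{aligned}\tag{10}
$$

Excitation with an amplitude set by the lateral error is a standard device [3-5], and model-free pose feedback appears in [6]. In (10), $q_d$ runs slowly round a circle whose orientation reverses with the sign of $y$. The resulting sideways motion dominates all quadratic forces. The law is smooth when $f$ is smooth and flat at $0$, but it is never analytic.

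**Theorem 2.** For every $L\ge1$ there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and every $f$ as above, the law (10) makes every system in $\mathcal S_L$ GUAS. Moreover:

(a) For an integer $k\ge0$ and $f(y)=\operatorname{sgn}(y)|\tanh y|^{k+1}/(k+1)$, the law is $C^k$ and has rate $(1+t)^{-1/(2k+1)}$.

(b) For every sub-polynomial rate $g$, one can choose $f$ so that the law is $C^\infty$ and has rate $g$.

Both rates hold on every bounded set of initial states.

**Proof.** In Steps 1 and 2, and up to (17), constants depend only on $L$, and $\delta\le1$ is taken small in terms of $L$. Derivatives along solutions are understood almost everywhere. Put $\rho^2=|\nu|^2+|\sigma|^2$. Direct calculation gives

$$
|\dot q|\le|\nu|,\qquad |\dot q_d|\le\delta|a|+\delta|\nu|,\qquad q_d\times\dot q_d=\delta a|a|.\tag{11}
$$

*Step 1: the velocities and the error $e$.* Let

$$
U(e)=\delta^2\ln\cosh(e_1/\delta)+\ln\cosh e_2.
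$$

Then $\nabla U=\sigma$ and $|\sigma|^2/2\le U\le|e|^2/2$. We have $|\sigma_1|\le\delta$ and

$$
|\dot x-u|\le\min\{2,|\psi|\}\,|\nu|\le(3|\sigma_2|+\delta)|\nu|.
$$

Consequently,

$$
\begin{aligned}
\frac{d}{dt}\Big(\tfrac12\nu^TM\nu+U\Big)&=-\nu^TD\nu-\nu^Th+\sigma_1(\dot x-u)-\sigma^T\dot q_d\\
&\le-L^{-1}|\nu|^2+5\delta\rho^2+\delta|a|\rho.
\end{aligned}
$$

Since $|\sigma|\le\sqrt2$ and $|\dot\sigma|\le|\dot e|\le2|\nu|+\delta|a|$, we also have

$$
\frac{d}{dt}\big(\sigma^TB^TM\nu\big)\le-\tfrac12|\sigma|^2+C|\nu|^2+C\delta|a|\rho.
$$

Set $W=\frac12\nu^TM\nu+U+\beta\sigma^TB^TM\nu$, with $\beta>0$ small and depending only on $L$. Then $W$ is bounded above and below by positive multiples of $|\nu|^2+U$. For small $\delta$,

$$
\dot W\le-c_1\rho^2+C_1\delta^2a^2.\tag{12}
$$

Whenever $\rho\le\delta/2$, we have $|e|\le2|\sigma|$ and hence $W\le C\rho^2$. For small $\delta$, the inequality $c_1\rho^2\le2C_1\delta^4$ thus implies $W<\delta^3$. As $|a|\le\delta$, it follows that $\dot W\le-C_1\delta^4$ whenever $W\ge\delta^3$.

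Hence $\nu$ is bounded, solutions exist for all future time, and they enter the set $\Omega=\{W\le\delta^3\}$ and remain there. The entry time, and the state up to that time, are uniformly bounded on bounded sets of initial states. In $\Omega$ we have $\rho^2\le C\delta^3\le\delta^2/4$, so

$$
c\rho^2\le W\le C\rho^2,\qquad |e|\le2\rho,\qquad |q|\le|a|+2\rho\le2\delta.\tag{13}
$$

From now on we work in $\Omega$.

*Step 2: the lateral motion.* Expanding (6) in $\psi$ gives

$$
\dot Z=\psi(d_{22}\dot x-d_{21}\dot y)+O(|\nu|^2+\psi^2|\nu|).\tag{14}
$$

Substitute $d_{22}\dot y=\dot Z-\dot P_2-d_{21}\dot x-d_{23}r$. The term $\psi\dot Z$ is absorbed by the remainder, and $\psi\dot P_2=\frac{d}{dt}(\psi P_2)+O(|\nu|^2)$. Define

$$
b=\frac{d_{21}^2+d_{22}^2}{2d_{22}}\ge\frac1{2L},\qquad
\zeta=Z-\frac{d_{21}}{d_{22}}\Big(\psi P_2+\tfrac12d_{23}\psi^2\Big)-bx\psi+b\,q_d\times e.
$$

Then

$$
\begin{aligned}
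\dot\zeta&=-b\,q\times\dot q+b\frac{d}{dt}(q_d\times e)+O(|\nu|^2+\psi^2|\nu|)\\
&=-b\big(q_d\times\dot q_d+e\times\dot q-\dot q_d\times e\big)+O(|\nu|^2+\psi^2|\nu|).
\end{aligned}
$$

By (13), $\psi^2|\nu|\le2\delta(|a|+2\rho)\rho$. Together with (11), this gives

$$
\big|\dot\zeta+b\delta a|a|\big|\le C(\rho^2+\delta^2a^2).\tag{15}
$$

Since $|a|\le\delta|y|$, we also have

$$
|\zeta-d_{22}y|\le C(|a|+\rho)\le\tfrac12d_{22}|y|+C\rho.\tag{16}
$$

*Step 3: stability.* If $\zeta y>0$, then $\zeta$ and $a$ have the same sign. If $\zeta y\le0$, then (16) gives $|y|\le C\rho$, so $|a|\le C\rho$. In both cases (15) yields

$$
\frac{d}{dt}|\zeta|\le-b\delta a^2+C_2(\rho^2+\delta^2a^2).
$$

Put $V=|\zeta|+(C_2+1)W/c_1$. By (12), for small $\delta$,

$$
\dot V\le-\tfrac12b\delta a^2-\rho^2,\qquad \dot W\le-cW+\zeta^2.\tag{17}
$$

The second inequality uses $|y|\le C(|\zeta|+\rho)$, which follows from (16).

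Now fix $\delta$. By (13) and (16), $V\le C_3\max\{|y|,\rho\}$. Since $f$ is nondecreasing and $f(\rho)\le\rho$, we obtain

$$
\dot V\le-c_3f(V/C_3)^2,\qquad |X|\le C\big(|\zeta|+\sqrt W\big)\le C\big(V+\sqrt V\big).\tag{18}
$$

Small initial states lie in $\Omega$ and satisfy $V\le C|X|$. Thus (18) gives uniform stability. With Step 1, it also gives uniform boundedness and uniform attractivity on bounded sets. The system is GUAS.

*Step 4: the rates.* Fix a bounded set of initial states, and let constants depend on it and on $f$.

In case (a), (18) gives $\dot V\le-cV^{2k+2}$, so $V\le C(1+t)^{-1/(2k+1)}$. The second inequality in (17) gives the same bound for $\sqrt W$, and hence for $|X|$.

In case (b), replacing $g$ by $\min\{g(t),1/\ln(2+t)\}$, we may assume that $g\to0$. Let

$$
t_j=\inf\{t\ge1:\ g(t)^2\le2^{-j}\},\qquad j\ge0.
$$

Because $g$ is sub-polynomial, for every $m$ we have $t_j\ge2^{jm}$ for all large $j$. Choose a smooth nondecreasing function $\Theta$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Put

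$$
f_+(y)=c_4\sum_{j\ge0}t_j^{-1/4}\,\Theta(2^jy),\qquad f(y)=f_+(y)-f_+(-y).
$$

The series and all its derivatives converge uniformly. Hence $f$ and $|f(y)|=f_+(y)+f_+(-y)$ are $C^\infty$. For small $c_4>0$, $f$ meets the requirements of (10).

For large $t$, choose $j$ with $2^{-j-1}<g(t)^2\le2^{-j}$. Then $t\ge t_j$, so $f(g(t)^2)\ge c_4t^{-1/4}$. On the other hand, $V$ is nonincreasing, so integration of (18) gives $f(V(t)/C_3)\le Ct^{-1/2}$. Hence $V(t)\le C_3g(t)^2$ for large $t$, and $|X(t)|\le Cg(t)$ for all $t\ge0$. □

The next result shows that the obstruction is caused by the uncertainty, since no individual ship presents it. It also shows that the hypothesis on the family in Theorem 1 cannot be dropped.

**Theorem 3.** In each of the following cases there is a static periodic controller, polynomial in $X$, that locally stabilizes with rate $(1+t)^{-1/2}$: (a) any single ship; (b) all the ships in a compact set of standard ships simultaneously.

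**Proof.** (a) Use the linear coordinates $\chi=(q,\nu)\in\mathbb R^5$ and $Z$, and put $\tau=-q+w$. By (1) and (6),

$$
\dot\chi=A\chi+B_0w+O(|\chi|^2),\qquad \dot Z=H(\chi)+O(|\chi|^3),
$$

where $H(\chi)=\psi(d_{22}u-d_{21}v)-N_2(\nu)$. The matrix $A$ is Hurwitz, by LaSalle's principle applied to $\nu^TM\nu+|q|^2$.

For a sinusoid $\phi$ of frequency $\omega$, let $\chi_\phi$ be the periodic solution of $\dot\chi=A\chi+B_0\phi$, and put

$$
\mathcal H(\phi)=\int_0^{2\pi/\omega}H(\chi_\phi)\,dt.
$$

Take $\phi_\pm=(\cos\omega t,\pm\sin\omega t)$. As $\omega\to0$, the responses satisfy

$$
q=\phi_\pm+O(\omega),\qquad (u,r)=\dot\phi_\pm+O(\omega^2),\qquad d_{22}v=-d_{21}u-d_{23}r+O(\omega^2).
$$

Thus $\mathcal H(\phi_\pm)=\mp2\pi b+O(\omega)$, with $b$ as in the previous proof. For small $\omega$, the quadratic form $\mathcal H$ is indefinite on the plane spanned by $\phi_\pm$. This plane therefore contains $\phi,\phi_1$ with $\mathcal H(\phi)=0$ and $\mathcal H(\phi,\phi_1)<0$, where two arguments denote the associated bilinear form.

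Take $w=Z\phi(t)+KZ^2\phi_1(t)$. The closed loop has a simple Floquet multiplier $1$, and the others lie inside the unit circle. Its periodic centre manifold has the expansion

$$
\chi=Z\chi_\phi+Z^2(K\chi_{\phi_1}+\chi_2)+O(Z^3),
$$

where the invariance equation shows that $\chi_2(t)$ is independent of $K$. Since $\mathcal H(\phi)=0$, the period map on this manifold is

$$
Z\mapsto Z+\big(2K\mathcal H(\phi,\phi_1)+\gamma_0\big)Z^3+O(Z^4),
$$

with $\gamma_0$ independent of $K$. For large $K$ the cubic coefficient is negative. Small solutions on the manifold are then stable and uniformly $O((1+t)^{-1/2})$. By the reduction principle [19], the origin is asymptotically stable, and every small solution approaches one on the manifold exponentially, with uniform constants. This proves (a).

(b) Take $w=(y\cos\omega t,\ y^2\sin\omega t)$ and put $Y=Z/d_{22}$. For a standard ship, $y-Y$ is linear in $(\psi,v,r)$. The linearization is block triangular, with the same multipliers as in (a).

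The nonlinear terms of the plant in the sway and yaw equations are products of $u$ with $v$ or $r$. On the centre manifold, $(x,u)$ is therefore $Y$ times the linear response to $(\cos\omega t,0)$, up to $O(Y^2)$. Likewise, $(\psi,v,r)$ is $Y^2$ times the response to $(0,\sin\omega t)$, up to $O(Y^3)$. Substitution into

$$
\dot Z=-m_{11}ur+d_{22}\big(u\sin\psi+v(\cos\psi-1)\big)
$$

gives the period map $Y\mapsto Y-(\pi+O(\omega))Y^3+O(Y^4)$. The term $O(\omega)$ is uniform on compact sets of ships, so one small $\omega$ serves for all of them. □

Theorems 1 and 2 together give the results announced in Section 1.

**Corollary 1.** Consider an admissible family and a compact set $\mathcal K\subset\mathcal P$ of positive measure. Among periodic controllers (3) that stabilize $S_p$ for every $p\in\mathcal K$:

(a) none is analytic;

(b) a $C^\infty$ one with rate $g$ for every $p\in\mathcal K$ exists if and only if $g$ is sub-polynomial;

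(c) for $k\ge4$, the supremum $\alpha_k$ of the exponents $\alpha$ for which a static $C^k$ one has rate $(1+t)^{-\alpha}$ on $\mathcal K$ satisfies

$$
\frac1{2k+1}\le\alpha_k\le\frac{24}{k}.
$$

**Proof.** The set $\mathcal K$ is not thin, and Theorem 1 applies for every period. This gives (a), the necessity in (b), and, with $n=6$, the upper bound in (c). The ships indexed by $\mathcal K$ lie in some $\mathcal S_L$, so Theorem 2 gives the rest. □

## 5. Examples

In this section we verify Definition 1 for three families built on an arbitrary standard ship $(M_0,D_0,0)$, with entries $m_{ij},d_{ij}$. Let

$$
h_*(\nu)=(-uv,\ u^2+r^2,\ -vr)^T,
$$

which satisfies A2. Fix $T>0$. We use an elementary fact: if a quadratic form is positive definite on the kernel of a positive semidefinite form, then adding a large multiple of the latter makes it positive definite.

**Example 1 (known matrices, one unknown coefficient).** Let $S_p=(M_0,D_0,ph_*)$ for $p\in\mathbb R$. Take $s=\lambda=1$ and $0<\theta<m_{22}d_{22}$ in (4). Then $Q=Q_0+p(u^2+r^2)$, where $Q_0$ is independent of $p$ and positive definite on the line $u=r=0$. So $Q$ is positive definite for large $p$, and the family is admissible.

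The ship simulated in [5] has $m_{11}=25.8$, $m_{22}=33.8$, $m_{23}=1.0115$, $d_{22}=2.8909$ and $d_{23}=-0.2601$. Its controller is analytic with $T=2\pi$. With $\theta=9$ and rounded coefficients,

$$
Q=(p-9)u^2+88.71v^2+(p-9.43)r^2+25.8ur-5.87vr,
$$

which is positive definite for $p\ge26$ by diagonal dominance. That controller stabilizes $S_0$. By Theorem 1 it fails for all but countably many $p$ in every neighbourhood of $0$, and so does every analytic periodic redesign of it.

**Example 2 (known side force, unknown non-diagonal matrices).** Fix $\varepsilon\ne0$ and $h=\varepsilon h_*$. Let $p$ consist of the nine free entries of $(M,D)$ in the standard pattern. By A1, these range over an open convex set.

For the member $(\gamma M_0,\gamma D_0,\varepsilon h_*)$ with $\gamma>0$, take $s=\operatorname{sgn}\varepsilon$, $\lambda=1/\gamma$ and $\theta=\gamma m_{22}d_{22}/2$. Then $Q=\gamma Q_0+|\varepsilon|(u^2+r^2)$, where $Q_0$ is independent of $\gamma$ and positive definite on $u=r=0$. This form is positive definite for small $\gamma$, so the family is admissible. Compare Theorem 3(b), which gives a common polynomial stabilizer on compact parameter sets when $\varepsilon=0$.

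**Example 3 (a load at an unknown position).** Fix $h=\varepsilon(-uv,u^2,0)^T$ with $\varepsilon\ne0$, and let $D=D_0$. Place a point mass $\mu>0$ at the unknown lateral offset $p\in\mathbb R$. Its velocity is $(u-pr,v)$, so

$$
M_p=M_0+\mu\begin{bmatrix}1&0&-p\\0&1&0\\-p&0&p^2\end{bmatrix},\qquad
N_2=\varepsilon u^2+(m_{11}+\mu)ur-\mu p\,r^2.
$$

Take $s=\operatorname{sgn}\varepsilon$, $\lambda=1$ and $0<\theta<\min\{|\varepsilon|,m_{22}d_{22}\}$. Then $Q=Q_0-s\mu p\,r^2$, where $Q_0$ is independent of $p$ and positive definite on the plane $r=0$. So $Q$ is positive definite when $-sp$ is large, and the family is admissible. However small $\varepsilon$ and $\mu$ are, an analytic periodic controller stabilizes this ship for at most countably many positions of the load.

## 6. Conclusion

For admissible families of underactuated ships, we have determined how far smooth periodic stabilization can be made robust. Analytic controllers stabilize only a thin set of ships. Smooth controllers that handle a compact parameter set of positive measure attain exactly the sub-polynomial rates, and static $C^k$ controllers attain exponents of order $1/k$. An arbitrarily small quadratic side force in the non-diagonal model of [5] is enough to produce these limits.

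The exact value of $\alpha_k$ is not determined here. We also do not know whether the obstruction persists for aperiodic controllers, or for full uncertain matrices $M,D$ with $h=0$.
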